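# Reliable AoI Forecasts Without a Frozen Schedule: A Doubly Logarithmic Guarantee for Lossy Links of Known Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust predictive controllers can use forecasts of the age of information (AoI) only if the network keeps them. This paper asks how small forecasts can be if each may fail with probability at most $\tau$. The network has an arbitrary list $\mathcal V$ of admissible broadcast patterns. Packet losses are independent, and their probabilities are known, arbitrarily time-varying, and at least $\eta>0$. A polynomial-time network controller is constructed whose expected weighted sum of forecasts is within a factor $O(\ln(1/\eta)+\ln\ln(4|\mathcal V|/\tau))$ of the optimum over all causal controllers, for every $\tau\le 1/4$ and every forecast horizon. The controller fixes its promises in advance but assigns retransmissions online. In contrast, freezing the schedule over the forecast horizon loses a factor $\Theta(\ln(1/\tau))$ in the worst case. For age penalties of polynomial growth order $r$, such as safety distances in a platoon, both factors are raised to the power $r$.

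## I. Introduction

Controllers that cooperate over a wireless network act on outdated information about each other. A robust design covers the resulting uncertainty by margins that grow with the age of information. Predictive controllers choose these margins several steps ahead, so their performance depends on the age that the network can *promise*.

Hahn, Schoeffauer, Wunder and Stursberg [1] turned this observation into an interface between network and plant. Their network controller predicts future ages, and their distributed model-predictive control (MPC) scheme assumes that the predictions are upper bounds which are never revised upwards. A reception is forecast once the failure probability of the planned transmissions drops below a threshold $\tau$. To make the forecasts reliable in their platoon example, they use a predictable sequence of link qualities and freeze all previously planned decisions. The performance of the network controller and the balance between reliability and usefulness are explicitly left open.

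Most guarantees for AoI scheduling concern mean ages; see [2] for a survey. For time-invariant link qualities, stationary randomized schedules are within a factor two of optimal [3], [4], and regret bounds for drifting qualities are given in [5]. Prescribed delivery ratios and prescribed rates of AoI violations are studied for time-invariant links in [6], [7]. Channel predictions are used in [8] to meet a peak-age requirement. On the plant side, [9] treats a given stochastic communication channel by probabilistic constraints. These works do not optimize the promises jointly with the scheduler that has to keep them.

The present paper addresses this joint problem for independent losses with known probabilities of at least $\eta$, and for age penalties of polynomial growth. For the weighted age, its main result (Theorem 8) is a polynomial-time controller within a factor
$$O\big(\ln(1/\eta)+\ln\ln(4|\mathcal V|/\tau)\big)$$
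of the best causal controller. Here $|\mathcal V|$ is the number of admissible broadcast patterns. Frozen schedules lose $\Theta(\ln(1/\tau))$ in the worst case, however well they are optimized (Theorem 11). The dependence on the reliability is thus improved exponentially. If the penalty saturates at the forecast horizon $N$, a preview of $3N$ steps of the link qualities is sufficient (Corollary 9).

The proof has two main parts. The first is a linear program that bounds every causal controller from below. It rests on the fact that a choice among $|\mathcal V|$ patterns can favor only about $\ln|\mathcal V|$ unlucky links at a time. The second is a pooling theorem: if links share lightly loaded retransmission slots and the best channel is served first, contention at most doubles their failure probabilities, however small these are.

The closest earlier technique is that of Crutchfield et al. [10], who obtained a doubly logarithmic approximation of the expected makespan of independent jobs on unreliable machines. The representation of losses by exponential thresholds and the geometric increase of effort are taken from their work. There, the same machines are available in every step and an expectation is minimized. Here, transmission opportunities do not recur, one broadcast serves many links, deadlines are decision variables, and each deadline carries a tail constraint.

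Section II introduces the set-up. Section III states the problem and derives the lower bound. Section IV constructs and analyzes the network controller, and Section V connects it to the plant. Section VI quantifies the loss of frozen schedules.

## II. Set-Up and Notation

*Set-up:* As in [1], each subsystem controller is an agent that holds fresh data in every time-step. A central network controller decides which agents broadcast in the slots $k=0,\dots,T-1$. After each slot it learns which receptions succeeded. It also announces forecasts to the agents. Acknowledgements and announcements are assumed to be error-free and of negligible size.

*Notation:* An *interval* is a nonempty set of slots $I=[s,k)=\{s,\dots,k-1\}$ with $0\le s<k\le T$, and $y_+=\max\{y,0\}$. For a family $\mathcal F$ of intervals and $0\le k\le T$, let
$$\alpha_k[\mathcal F]=\min\{m\in\{1,\dots,k\}:\ [k-m,k)\text{ contains a member of }\mathcal F\},$$
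with $\alpha_k[\mathcal F]=k+1$ if there is no such $m$. This is the age guaranteed at time $k$ if every member of $\mathcal F$ contains a reception. For a penalty function $\varphi$, write
$$C_\varphi(\mathcal F)=\sum_{k=0}^T\varphi(\alpha_k[\mathcal F]).$$
The symbol $O_r(\cdot)$ hides a constant that depends only on $r$.

## III. Communication Network

Let $\mathcal E$ be the set of relevant links, i.e., of pairs of a sender and a receiver. In slot $k$ the network controller selects a pattern $v_k$ from a given list $\mathcal V\subseteq\{0,1\}^{\mathcal E}$. Link $e$ is *served*, $v_k^e=1$, if its sender broadcasts. Every link is served by at least one pattern. A served link succeeds with probability $p_k^e$. Its age starts at $a_0^e=1$ and satisfies $a_{k+1}^e=1$ after a success in slot $k$, and $a_{k+1}^e=a_k^e+1$ otherwise.

**Definition 1.** Fix a forecast horizon $N\ge1$ and $0<\tau\le1/4$. A *causal controller* chooses $v_k$ from the outcomes before slot $k$ and from internal randomness. For each $e$ and $0\le k\le T$ it announces a forecast $\hat a_k^e\in\{1,\dots,k+1\}$, using only that randomness and the outcomes before slot $(k-N)_+$. It is *$\tau$-reliable* if
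$$\mathbb P(a_k^e>\hat a_k^e)\le\tau\qquad\text{for all }e,k.$$
Its cost is
$$J=\mathbb E\sum_{e\in\mathcal E}\sum_{k=0}^T\varphi^e(\hat a_k^e),$$
and $J^\star$ is the infimum of $J$ over all $\tau$-reliable causal controllers.

The following two assumptions hold throughout.

**Assumption 2.** Transmission outcomes are independent across links and slots. The probabilities $p_k^e$ are known and satisfy $0\le p_k^e\le1-\eta$ for some $\eta\in(0,1)$.

**Assumption 3.** Each $\varphi^e$ is nonnegative and nondecreasing. For some $r\ge1$, it satisfies $\varphi^e(ga)\le g^r\varphi^e(a)$ for all integers $g,a\ge1$.

The weighted age $\varphi^e(a)=w^ea$ has $r=1$. No regularity in time is required of $p_k^e$, and outages with $p_k^e=0$ are allowed. Put
$$\lambda_k^e=-\ln(1-p_k^e),\qquad \Lambda=\ln(1/\eta),\qquad K=1+\ln|\mathcal V|,$$
so that $\lambda_k^e\le\Lambda$. An interval is called *short* if $|I|\le N$.

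The lower bound uses three kinds of variables. The vector $z_k$ is the mean pattern, $u_k^e$ is a share of slot $k$ that is directed to link $e$ in reaction to its losses, and $\psi_I^e$ is the probability that a reception within $I$ is promised. Consider
$$J_{\rm LP}=\min\ \sum_e\Big[(T+1)\varphi^e(1)+\sum_I\big(\varphi^e(|I|+1)-\varphi^e(|I|)\big)(1-\psi_I^e)\Big]\tag{1}$$
subject to
$$z_k\in\operatorname{conv}\mathcal V,\qquad u_k^e\ge0,\qquad \sum_eu_k^e\le1,\qquad 0\le\psi_I^e\le1,\tag{2}$$
$$\sum_{k\in I}p_k^ez_k^e\ \ge\ \psi_I^e-\tfrac14,\tag{3}$$
$$\sum_{k\in I}\lambda_k^e\Big(2z_k^e+\min\{1,K\exp(\ell)u_k^e\}\Big)\ \ge\ \ell\,\big(\psi_I^e-\tfrac14\big).\tag{4}$$
Constraint (3) is imposed for all links and intervals. Constraint (4) is imposed for all links, all short intervals, and all integers $1\le\ell\le\ln(1/(4\tau))$. With an auxiliary variable for each minimum, this is a linear program of size polynomial in $|\mathcal E|$, $|\mathcal V|$, $T$ and $\ln(1/\tau)$.

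**Theorem 4.** $J_{\rm LP}\le J^\star$.

*Proof.* Take a $\tau$-reliable causal controller. Set $z_k=\mathbb E v_k$ and, for $I=[s,t)$, set $\psi_I^e=\mathbb P(\hat a_t^e\le|I|)$. Telescoping $\varphi^e(\hat a_t^e)$ shows that the objective in (1) equals $J$. If $\hat a_t^e\le|I|$, then either link $e$ succeeds in $I$ or the forecast fails. Hence $\psi_I^e\le\sum_{k\in I}p_k^ez_k^e+\tau$, which gives (3).

To define $u$, realize the outcomes by independent unit-rate Poisson processes $\Pi^e$, one per link. Link $e$ has the clock $\sigma_k^e=\sum_{l<k}\lambda_l^ev_l^e$, and it succeeds in slot $k$ if $\Pi^e$ has a point in $(\sigma_k^e,\sigma_{k+1}^e]$. Let $\theta_s^e$ be the distance from $\sigma_s^e$ to the next point of $\Pi^e$.

Given the controller's randomness and all other Poisson processes, $\sigma_s^e$ is a stopping time of $\Pi^e$, and the history before slot $s$ is determined by $\Pi^e$ up to that time. By the strong Markov property, $\theta_s^e$ is a unit exponential variable. It is jointly independent of this history, the controller's randomness and the other processes.

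Now choose any deterministic start $s_e$ for each link, and order the links by $s_e$. Each $\theta_{s_e}^e$ is independent of its predecessors, since these are functions of other processes and of the history before $s_e$. Thus the variables $\theta^e_{s_e}$, $e\in\mathcal E$, are independent. The choice $s_e=k$ also confirms that the construction has the law required by Assumption 2.

With $\ell$ ranging over the integers in (4), define
$$u_k^e=\frac1K\max_{s\le k,\ \ell}\Big(\mathbb E\big[v_k^e\mathbf 1\{\theta_s^e>\ell\}\big]-2\exp(-\ell)z_k^e\Big)_+ .\tag{5}$$
An empty maximum is zero. Fix $k$. For each link with $u_k^e>0$, let $A_e$ be an event $\{\theta_s^e>\ell\}$ that attains the maximum. These events are independent. For fixed $v\in\mathcal V$, put
$$X(v)=\sum_{e:\,u_k^e>0}v^e\big(\mathbf 1_{A_e}-2\mathbb P(A_e)\big).$$
Since $\mathbb E\exp(\mathbf 1_{A})\le\exp(2\mathbb P(A))$, it holds that $\mathbb E\exp X(v)\le1$. The standard argument for maximal inequalities [11, Sec. 2.5] yields
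$$K\sum_eu_k^e=\mathbb EX(v_k)\le\ln\sum_{v\in\mathcal V}\mathbb E\exp X(v)\le\ln|\mathcal V|.$$
This proves (2).

Finally, let $I=[s,t)$ be short. The forecast $\hat a_t^e$ is announced before the outcome of slot $s$, so it is independent of $\theta_s^e$. The event $\{\hat a_t^e\le|I|,\ \theta_s^e>\ell\}$ therefore has probability $\psi_I^e\exp(-\ell)$. On this event, either the forecast fails or the clock advances by more than $\ell$ during $I$. Consequently
$$\sum_{k\in I}\lambda_k^e\,\mathbb P(v_k^e=1\mid\theta_s^e>\ell)\ \ge\ \ell\big(\psi_I^e-\tau\exp(\ell)\big)\ \ge\ \ell\big(\psi_I^e-\tfrac14\big).$$
Each conditional probability is at most $1$ and, by (5), at most $2z_k^e+K\exp(\ell)u_k^e$. This gives (4). ∎

## IV. Network Controller

Set
$$M=1+\ln(2/\tau^2),\qquad \varepsilon=\frac{\eta}{3M(M+1)},$$
and let $(z,u,\psi)$ solve (1)–(4). The controller consists of a plan, an online rule and a forecast rule.

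*Plan.* Independently for each slot, a fair coin declares it *fixed* or *pooled*. For a fixed slot $k$, a pattern $\bar v_k\in\mathcal V$ with mean $z_k$ is drawn independently. For each link, the time axis is then divided into *windows*. Starting with $b_0^e=1$, compute
$$q_k^e=\begin{cases}\bar v_k^e,&k\text{ fixed},\\ \min\{1,\ \varepsilon u_k^e/b_k^e\},&k\text{ pooled},\end{cases}\qquad b_{k+1}^e=b_k^e(1-q_k^ep_k^e).\tag{6}$$
Whenever this gives $b_{k+1}^e\le\tau^2/2$, the current window *closes* after slot $k$, a new one begins, and $b_{k+1}^e$ is reset to $1$. Let $\mathcal W^e$ be the family of closed windows. The plan does not depend on transmission outcomes.

*Online rule.* A window is *pending* until a success has been booked for it.

- In a fixed slot, $\bar v_k$ is applied. Every success is booked for the current window of its link.
- In a pooled slot, each link with a pending current window requests the slot independently with probability $q_k^e$. The requester with the largest $p_k^e$ wins, with ties broken in a fixed order. A pattern serving the winner is applied, and only the winner's success is booked. Without requests, a default pattern is applied.

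*Forecast rule.* At time $j$, the forecast for time $k\ge j$ is
$$a_{k|j}^e=\min\{\alpha_k[\mathcal W^e],\ a_j^e+k-j\},\qquad\text{and}\qquad \hat a_k^e=a^e_{k|(k-N)_+}.\tag{7}$$

The number $b_k^e$ is the probability that the current window would still be pending if every request were granted. A link that has been unlucky may therefore request more often. By (2) and (6), the nominal load of each pooled slot nevertheless satisfies
$$\sum_e b_k^eq_k^e\le\varepsilon.\tag{8}$$
Refused links stay pending and may in turn displace others. The next theorem controls these cascades.

**Theorem 5.** For every realization of the plan, each closed window contains no success with probability at most $\tau^2$. In particular, the controller is $\tau^2$-reliable.

*Proof.* Fix the plan, and index all windows of all links, including unfinished ones, by $i$ and $j$. For a window $i$ of link $e$, put $p_{ik}=p_k^e$. Put $q_{ik}=q_k^e$ inside the window and $q_{ik}=0$ outside. Let $b_{ik}=\prod_{l<k}(1-q_{il}p_{il})$. Before the last slot of a window, $b_{ik}>\tau^2/2$. Together with (8), this gives
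$$\sum_kq_{ik}p_{ik}\le M,\qquad\qquad \sum_ib_{ik}q_{ik}\le\varepsilon\quad(k\text{ pooled}).\tag{9}$$

For a set $S$ of windows, let $f_k(S)$ be the probability that all of them are pending before slot $k$. Windows that have not yet begun count as pending.

*Step 1: a recursion.* In a fixed slot, independence across links gives $f_{k+1}(S)=(1-\pi_k(S))f_k(S)$, where
$$\pi_k(S)=1-\prod_{j\in S}(1-q_{jk}p_{jk}).$$
In a pooled slot, draw request coins $R_j\sim\text{Bernoulli}(q_{jk})$ for all windows, pending or not, and put
$$P_S=\max_{j\in S}R_jp_{jk},\qquad \pi_k(S)=\mathbb EP_S\le1-\eta,$$
with $P_\emptyset=0$. Suppose all of $S$ is pending. Given the coins, a success is booked in $S$ with probability $P_S$, unless some pending $i\notin S$ has $R_i=1$ and $p_{ik}\ge P_S$. The coins are independent of each other and of the past, and $\mathbb E[P_S\mathbf 1\{P_S\le p_{ik}\}]\le\min\{\pi_k(S),p_{ik}\}$. A union bound over $i$ gives
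$$f_{k+1}(S)\le(1-\pi_k(S))f_k(S)+\sum_{i\notin S}q_{ik}\min\{\pi_k(S),p_{ik}\}\,f_k(S\cup\{i\}).\tag{10}$$

*Step 2: the effect of one more window.* Let $Q_k(S)=\prod_{l<k}(1-\pi_l(S))>0$, so that $Q_k(\{i\})=b_{ik}$. Fix $i\notin S$. In a pooled slot $l$,
$$\pi_l(S\cup\{i\})-\pi_l(S)=q_{il}\,\mathbb E(p_{il}-P_S)_+\ge q_{il}\big(p_{il}-\pi_l(S)\big)_+ ,$$
and hence
$$\frac{1-\pi_l(S\cup\{i\})}{1-\pi_l(S)}\le g_l:=\min\{1,\ 1-q_{il}p_{il}+q_{il}\pi_l(S)\}.$$
In a fixed slot, this ratio equals $g_l:=1-q_{il}p_{il}$. In both cases $1-q_{il}p_{il}\le g_l\le1$. Telescoping the difference of two products gives
$$\prod_{l<k}g_l-b_{ik}=\sum_{l<k}b_{il}\,(g_l-1+q_{il}p_{il})\prod_{l<l'<k}g_{l'}\ \le\sum_{l\text{ pooled}}b_{il}q_{il}\pi_l(S).$$
Since $\pi_l(S)\le\sum_{j\in S}q_{jl}p_{jl}$, it follows that
$$\frac{Q_k(S\cup\{i\})}{Q_k(S)}\le b_{ik}+\sum_{j\in S}o_{ij},\qquad o_{ij}:=\sum_{l\text{ pooled}}b_{il}q_{il}\,q_{jl}p_{jl}.\tag{11}$$
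By (9), $\sum_io_{ij}\le\varepsilon M$. The numbers
$$\beta_{jk}=\varepsilon q_{jk}p_{jk}+\sum_io_{ij}q_{ik}p_{ik}$$
thus satisfy $\sum_k\beta_{jk}\le\varepsilon M+\varepsilon M^2=\eta/3$.

Now multiply (11) by $q_{ik}\min\{\pi_k(S),p_{ik}\}$. Bound the minimum by $\pi_k(S)$ in the first term and by $p_{ik}$ in the second. For pooled $k$, this gives
$$\sum_{i\notin S}q_{ik}\min\{\pi_k(S),p_{ik}\}\frac{Q_k(S\cup\{i\})}{Q_k(S)}\le\sum_{j\in S}\beta_{jk}.\tag{12}$$

*Step 3: induction.* Let $\gamma_{jk}=\exp\big(\tfrac2\eta\sum_{l<k}\beta_{jl}\big)\le\exp(2/3)<2$. The claim is that, for all $S$ simultaneously,
$$f_k(S)\le Q_k(S)\prod_{j\in S}\gamma_{jk}.\tag{13}$$
This holds for $k=0$ and is preserved by fixed slots. For a pooled slot, (10), (12) and $\gamma_{ik}<2$ give
$$f_{k+1}(S)\le Q_k(S)\prod_{j\in S}\gamma_{jk}\cdot\Big[1-\pi_k(S)+2\sum_{j\in S}\beta_{jk}\Big].$$
Because $1-\pi_k(S)\ge\eta$, the bracket is at most $(1-\pi_k(S))\exp\big(\frac2\eta\sum_{j\in S}\beta_{jk}\big)$. This proves (13).

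For a closed window $j$, (13) yields $f_T(\{j\})\le2b_{jT}\le\tau^2$. The second term in (7) always bounds $a_k^e$ from above. A forecast can therefore fail only if the closed window that determines $\alpha_k[\mathcal W^e]$ contains no success. ∎

The cost analysis uses a partition of time. Given a family $\mathcal F$, let $t_0=0$, and let $t_{i+1}$ be the smallest $t\le T$ for which $[t_i,t)$ contains a member of $\mathcal F$. The resulting intervals $[t_i,t_{i+1})$ are the *complete cells* of $\mathcal F$. The remaining times up to and including $T$ form the *last cell*.

**Lemma 6.** Let $\varphi$ satisfy Assumption 3, let $G\ge1$ be an integer, and let $\mathcal F'$ be a random family of intervals. Suppose that, for every $h\ge1$, the union of any $hG$ consecutive complete cells of $\mathcal F$ contains no member of $\mathcal F'$ with probability at most $2^{-h}$. Then
$$\mathbb E\,C_\varphi(\mathcal F')\le c_rG^r\,C_\varphi(\mathcal F),\qquad c_r=\sum_{h\ge0}2^{1-h}(h+1)^{r+1}.$$

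*Proof.* The sequence $\Psi(L)=\sum_{a=1}^L\varphi(a)$ is convex and satisfies $\Psi(gL)\le g^{r+1}\Psi(L)$. Hence
$$\Psi(L_1+\dots+L_g)\le\frac1g\sum_{i=1}^g\Psi(gL_i)\le g^r\sum_{i=1}^g\Psi(L_i).\tag{14}$$
In the cell starting at $t_i$, it holds that $\alpha_k[\mathcal F]\ge k-t_i+1$. Thus $C_\varphi(\mathcal F)\ge\sum_P\Psi(|P|)$, where $P$ runs over all cells.

Group the cells into blocks $B_0,B_1,\dots$ of $G$ consecutive cells, the final block possibly having fewer. Let $S_i$ be the sum of $\Psi(|P|)$ over the cells of $B_i$. Let $H_i$ be the smallest $h\ge1$ for which $B_{i-h}\cup\dots\cup B_{i-1}$ contains a member of $\mathcal F'$, with $H_i=i$ if there is none. By hypothesis, $\mathbb P(H_i=h)\le2^{1-h}$.

If $t$ is the first time in $B_{i-H_i}$, then $\alpha_k[\mathcal F']\le k-t+1$ for $k\in B_i$. By (14),
$$\sum_{k\in B_i}\varphi(\alpha_k[\mathcal F'])\le\big((H_i+1)G\big)^r\,(S_{i-H_i}+\dots+S_i).$$
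Take expectations and sum over $i$. For each value $h$, every $S_j$ occurs at most $h+1$ times, which gives the claim. ∎

Let $\mathcal F^e=\{I:\psi_I^e\ge1/2\}$, and let $\mathcal F_N^e$ consist of its short members. Define
$$x^\ast=2\ln\frac{(1+\Lambda)K}{\varepsilon},\qquad D=2x^\ast+2\log_2M+3,\qquad G=\lceil160(D+1)\rceil.\tag{15}$$
Since $\tau\le1/4$, it holds that $x^\ast\ge2\Lambda+8$.

**Lemma 7.** For every link and every $h\ge1$, the union of any $hG$ consecutive complete cells of $\mathcal F_N^e$ contains no member of $\mathcal W^e$ with probability at most $2^{-h}$.

*Proof.* Omit the index $e$ and call $-\ln b_k$ the *level*. Between closings it is nondecreasing and less than $\ln(2/\tau^2)$. Let $\chi_k$ indicate that slot $k$ is fixed. Consider a complete cell, condition on all draws before it, and let $x$ be the level at its start. Independent variables $X_k\in[0,1]$ are assigned to its slots as follows.

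*Case $x<x^\ast$.* Put $X_k=\chi_k\bar v_kp_k$. The cell contains a member of $\mathcal F_N$, so (3) gives $\sum_k\mathbb EX_k\ge1/8$. Unless a window closes in the cell, the level rises by at least $\sum_kX_k$.

*Case $x\ge x^\ast$.* Put $\ell=\lfloor x/4\rfloor$. Since $8\le x<\ln(2/\tau^2)$,
$$x/6\le\ell\le x/2-2\le\ln(1/(4\tau)),$$
so (4) is available for this $\ell$. Define
$$y_k=\min\{1,K\exp(\ell)u_k\},\qquad X_k=\frac{\lambda_k}{x}\big(\chi_k\bar v_k+(1-\chi_k)y_k\big).$$
These variables lie in $[0,1]$ because $x\ge\Lambda$. By (4),
$$\sum_k\mathbb EX_k\ge\frac1{4x}\sum_k\lambda_k(2z_k+y_k)\ge\frac{\ell}{16x}\ge\frac1{96}.$$

Suppose no window closes in the cell. Then $b_k\le\exp(-x)$ throughout the cell. As $x-\ell\ge x^\ast/2$, (6) gives $q_k\ge\min\{1,(1+\Lambda)y_k\}$ in pooled slots. If $q_k=1$, the slot raises the level by $\lambda_k\ge\lambda_ky_k$. Otherwise it raises the level by at least $q_kp_k\ge(1+\Lambda)y_kp_k\ge\lambda_ky_k$, where $p_k\ge\lambda_k/(1+\lambda_k)$ was used. A fixed slot raises the level by $\lambda_k\bar v_k$. Over the cell, the level is thus multiplied by at least $1+\sum_kX_k$.

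In both cases, put $Z=\min\{1,\sum_kX_k\}\ge1-\prod_k(1-X_k)$. Conditionally on the earlier draws, $\mathbb EZ\ge1-\exp(-1/96)\ge1/100$. By convexity,
$$\mathbb E\exp(-Z)\le1-(1-\exp(-1))\,\mathbb EZ\le\exp(-1/160).\tag{16}$$

Consider a run of consecutive cells without a closing. Its cells of the first case contribute at most $x^\ast+1$ to $\sum Z$. Each cell of the second case multiplies the level by at least $1+Z\ge2^Z$, so these contribute at most $\log_2M$. A run with at most one closing therefore has $\sum Z\le D$, and a run with two closings contains a closed window. By (16) and Markov's inequality, the probability in question is at most $\exp(D-hG/160)\le2^{-h}$. ∎

**Theorem 8.** Let Assumptions 2 and 3 hold, and let $N\ge1$ and $0<\tau\le1/4$. The above controller is $\tau^2$-reliable, and hence $\tau$-reliable. With $\mathcal V$ given as a list, it runs in time polynomial in the input size and $\ln(1/\tau)$. Its cost satisfies
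$$J\le O_r(\Gamma^r)\,J_{\rm LP}\le O_r(\Gamma^r)\,J^\star,\qquad \Gamma=\ln\frac1\eta+\ln\ln\frac{4|\mathcal V|}{\tau}.$$

*Proof.* Reliability is Theorem 5. The computation consists of one linear program, the recursion (6) and the online rule. Replacing logarithms and exponentials by rational approximations affects only the constants.

If $\alpha_k[\mathcal F^e]>m$ with $1\le m\le k$, then $[k-m,k)\notin\mathcal F^e$, so $1-\psi^e_{[k-m,k)}>1/2$. Comparison with (1) gives
$$\sum_eC_{\varphi^e}(\mathcal F^e)\le2J_{\rm LP}.\tag{17}$$

Fix a link and omit its index. The truncated penalty $\varphi_N(a)=\varphi(\min\{a,N\})$ satisfies Assumption 3. Also, $\min\{\alpha_k[\mathcal F_N],N\}=\min\{\alpha_k[\mathcal F],N\}$. Lemmas 6 and 7 therefore give
$$\mathbb E\,C_{\varphi_N}(\mathcal W)\le c_rG^rC_{\varphi_N}(\mathcal F_N)\le c_rG^rC_\varphi(\mathcal F).\tag{18}$$

The true age is $a_k=\alpha_k[\mathcal S]$, where $\mathcal S$ is the family of single slots with a success. The events that slot $k$ is fixed and brings a success are independent, with probabilities $p_kz_k/2$. By (3), $6h$ complete cells of $\mathcal F$ contain no success with probability at most $\exp(-6h/8)\le2^{-h}$. Lemma 6 gives
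$$\mathbb E\sum_k\varphi(a_k)\le c_r6^rC_\varphi(\mathcal F).\tag{19}$$

For $k<N$, (7) gives $\hat a_k=\alpha_k[\mathcal W]\le N$. For $k\ge N$, it gives $\hat a_k\le\min\{\alpha_k[\mathcal W],N\}+a_{k-N}$, so that
$$\varphi(\hat a_k)\le2^r\big(\varphi_N(\alpha_k[\mathcal W])+\varphi(a_{k-N})\big).$$
Summing and using (17)–(19) yields $J\le2^{r+1}c_r(G^r+6^r)J_{\rm LP}$. By (15), $G=O(\Lambda+\ln K+\ln M)=O(\Gamma)$. Theorem 4 completes the proof. ∎

So far, link qualities have been known up to time $T$. A finite preview suffices if all forecasts of at least $N$ have the same penalty, for example because the plant then switches to a fallback mode.

**Corollary 9.** Suppose in addition that $\varphi^e(a)=\varphi^e(N)$ for all $a\ge N$ and all $e$. Then the guarantees of Theorem 8 are attained by a controller that, at time $j$, knows $p_k^e$ only for $k<j+3N$. The benchmark $J^\star$ may still use all link qualities.

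*Proof.* For $i=0,1,\dots$, solve the part of (1)–(4) that involves the slots in $[iN,(i+2)N)$ and the short intervals starting in $[iN,(i+1)N)$. Longer intervals have zero weight in (1). Restrictions of a global optimizer are feasible, so the optimal values add up to at most $J_{\rm LP}$, with the constant term counted once. Hence (17) remains true.

In each slot, average $(z_k,u_k)$ over the one or two programs that contain the slot. The averages satisfy (2), so Theorem 5 applies. The left-hand sides of (3) and (4) are concave and nonnegative, so they retain at least half their values. Lemma 7 then holds with $G$ doubled. Since $\varphi^e=\varphi_N^e$ and $\hat a_k^e\le\alpha_k[\mathcal W^e]$, (18) alone bounds the cost.

At time $j$, the plan is needed for slots $k<j+N$. The plan up to slot $k$ uses link qualities only for slots below $k+2N$. ∎

## V. Distributed Control System

The distributed MPC scheme of [1] requires forecasts that bound the true age and never increase when they are updated:
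$$a_k^e\le a_{k|j'}^e\le a_{k|j}^e\qquad\text{for all }e\text{ and }0\le j\le j'\le k\le T.\tag{20}$$
Over lossy links, no forecast of a future reception is certain. The achievable requirement is that (20) hold for the entire run with high probability.

**Theorem 10.** Let Assumptions 2 and 3 hold, and let $\tau\le\min\{1/4,\,1/(|\mathcal E|T)\}$. The forecasts (7) satisfy (20) with probability at least $1-\tau$. Their cost is at most $O_r(\Gamma^r)$ times that of any causal controller whose $N$-step forecasts all hold simultaneously with probability at least $1-\tau$.

*Proof.* Since $a_{j+1}^e\le a_j^e+1$, the term $a_j^e+k-j$ is nonincreasing in $j$ and at least $a_k^e$. Thus (20) holds whenever every closed window contains a success. There are at most $|\mathcal E|T$ windows, so by Theorem 5 this fails with probability at most $|\mathcal E|T\tau^2\le\tau$. Every competing controller is $\tau$-reliable, and Theorem 8 applies. ∎

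The penalties can represent constraint tightening. Consider the vehicle model of [1] with sampling time $\Delta$,
$$A=\begin{bmatrix}1&\Delta\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}\Delta^2/2\\ \Delta\end{bmatrix}.$$
A follower extrapolates the last received state of its predecessor over $a$ steps. If each input of the predecessor deviates from its announced value by at most $\delta$, the largest possible position error is
$$\varphi(a)=\delta\sum_{l=0}^{a-1}\Big(l+\frac12\Big)\Delta^2=\frac{\delta\Delta^2}{2}\,a^2.$$
This penalty satisfies Assumption 3 with $r=2$. The expected total safety distance reserved on the basis of the forecasts is therefore within $O(\Gamma^2)$ of the least amount permitted by equally reliable forecasts. This is a statement about the margins; the closed-loop cost of the plant is not analyzed here.

## VI. Example: The Loss of Frozen Schedules

Call a causal controller *frozen* if the patterns of all slots before $k$ are already determined when $\hat a_k^e$ is announced. This includes the scheduler in the example of [1], which optimizes only the last step of its horizon. Let $J^{\rm fr}$ be the infimum of $J$ over frozen $\tau$-reliable controllers.

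**Theorem 11.** Under Assumptions 2 and 3,
$$J^{\rm fr}\le O_r\big(\ln^r(1/\tau)\big)\,J^\star.$$
Conversely, for every $\tau\le1/8$ there is a network with $p_k^e=1/2$, $\varphi^e(a)=a^r$ and $|\mathcal V|=O(\ln(1/\tau))$ such that, for all sufficiently large $N$ and $T$,
$$J^{\rm fr}\ge\frac14\Big(\frac{\lfloor\log_2(1/(4\tau))\rfloor}{32}\Big)^rJ^\star.$$

*Proof.* For the upper bound, use the controller of Section IV with $q_k^e=0$ in pooled slots. Its schedule is determined at time zero, and Theorem 5 still applies. In Lemma 7, use the variables of the first case in every cell. A run with at most one closing then has $\sum Z\le2M+1$. The lemma thus holds with $G=O(M)$, and the proof of Theorem 8 gives the bound.

For the lower bound, let $n$ be the smallest multiple of four with $n\ge2\ln(1/\tau)$. Take $n$ links with distinct senders, exactly one of which is served per slot. Put $s=\lfloor\log_2(1/(4\tau))\rfloor$ and $m=ns/4$, and let $N\ge m$ and $T\ge2m$.

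A causal controller can divide time into frames of $4n$ slots and, within each frame, serve the links one after another until each succeeds. By Hoeffding's inequality, some link remains unsuccessful in a given frame with probability at most $\exp(-n/2)\le\tau$. Promising one reception per complete frame gives forecasts of at most $8n$. Hence $J^\star\le(T+1)\,n\,(8n)^r$.

Now take a frozen $\tau$-reliable controller and a time $k\ge m$. Let $n_e$ count the slots in $[k-m,k)$ that serve link $e$. Fewer than $n/4$ links have $n_e>s$. Both $n_e$ and $\hat a_k^e$ are determined before the outcomes of these slots. If $n_e\le s$, all these attempts fail with conditional probability at least $2^{-s}\ge4\tau$. Reliability therefore implies
$$\mathbb P(\hat a_k^e\le m,\ n_e\le s)\le\tfrac14 .$$
In expectation, at least $n/2$ links thus have $\hat a_k^e>m$. Summing over $m\le k\le T$ gives $J\ge(T+1)\,n\,m^r/4$, and the claim follows. ∎

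On these networks, Theorem 8 has $\Gamma=O(\ln\ln(1/\tau))$, while every frozen controller loses a factor of order $\ln^r(1/\tau)$.

The loss is already substantial at practical sizes. Take $n=100$, $\tau=10^{-9}$ and $N\ge3000$. A frozen round-robin schedule needs 30 attempts per promise, so after the initial phase its forecasts range from 2901 to 3000. The frame scheduler from the proof, run with frames of 316 slots, fails with probability at most $\exp(-2\cdot58^2/316)<10^{-9}$. Its forecasts range from 316 to 631, which reduces the mean quadratic margin by a factor of about 37.

## VII. Conclusions

For independent losses with known probabilities bounded away from zero, reliable AoI forecasts can be produced in polynomial time with a loss that grows only doubly logarithmically in $1/\tau$ for the weighted age. This holds for arbitrary listed broadcast patterns and arbitrary time variation of the links. The network controller should commit to its promises and keep its retransmissions flexible, since freezing the schedule can cost a factor of order $\ln(1/\tau)$.

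The constants in the proofs are large and have not been optimized. For a specific network, the computable bound $J_{\rm LP}$ gives a direct certificate of suboptimality. It remains open whether the doubly logarithmic term or the term $\ln(1/\eta)$ is necessary for polynomial-time controllers. Perfect links, correlated losses and link qualities that are random within the preview are not covered.
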